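# A short proof of Grechuk's SSD-efficiency test

Claude

*Autonomous unpublished manuscript*

**Abstract** On a probability space with $T$ scenarios, Grechuk's linear program decides whether a portfolio of $n$ assets is SSD-efficient and, if it is not, yields a dominating portfolio. It allows tied returns and has at most $T+n$ variables and $2T+1$ constraints, apart from bounds on variables. A short proof of this theorem is given, with the same program and step size. It starts from the definition of dominance and uses no quantile functions, no reordering of scenarios and no quoted theorem.

**Keywords** Stochastic dominance · Portfolio efficiency · Linear programming

## 1 Introduction

Second-order stochastic dominance (SSD) expresses the unanimous preference of risk-averse expected utility maximizers, see Hadar and Russell [5] and Rothschild and Stiglitz [10]. We write $X\succ_2Y$ if none of these agents prefers the random return $Y$ to $X$, and at least one prefers $X$ to $Y$. A member $Y$ of a convex set $\mathcal V$ of attainable returns is *SSD-dominated* if $\mathcal V$ contains a *dominating portfolio* $X\succ_2 Y$. Otherwise it is *SSD-efficient*. An investor holding $Y$ would like to know which case occurs and, in the first case, what to hold instead.

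For $T$ scenarios and $n$ assets, Post [8] gave a linear programming test with $O(T+n)$ variables and constraints, formulated for returns without ties. He later showed [9] that a small, rank-preserving step towards its dual solution produces a dominating portfolio. The test of Kuosmanen [7] and the full test of Kopa and Post [6] also find dominating portfolios, but their size is quadratic in $T$. Grechuk [3] obtained a test of linear size which both allows ties and finds a dominating portfolio.

The only earlier proof of his theorem that we know is the one in [3]. It quotes the characterization of SSD by integrated quantile functions [2, Theorem 2.58]. From this it derives a criterion involving a permutation of the scenarios. Since the permutation depends on the unknown portfolio, a second equivalence is needed to remove it.

This note dispenses with all three steps. Necessity of the constraints is the expectation of one pointwise inequality. Sufficiency follows from the fact that a concave function lies below its tangents.

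The program and the step size are Grechuk's, and the idea of a rank-preserving step is Post's. The tools are also familiar. Dentcheva and Ruszczyński [1] test dominance by shortfalls below the values of the benchmark, and the tangent inequality underlies [8]. Expectations over lower tail events are used by Wright [12] and by Shalit and Yitzhaki [11]. Closest to our sufficiency argument is a result of Guan, Huang and Wang [4, Propositions 2 and 6]: an integrable $X$ weakly dominates an integrable $Y$ if $X-Y$ has nonnegative expectation on every event $\{X\le t\}$. Their proof uses integrated quantiles, and display (6) below takes its place here. Our contribution is the direct route from these standard ideas to the complete test, ties included.

## 2 The SSD-efficiency test and its proof

Let $\Omega$ consist of $T$ scenarios with arbitrary positive probabilities; scenarios of probability zero can be discarded. For a random variable (r.v.) $U$ and an event $A$, write $E[U;A]=E[U\mathbf 1_A]$ and $U^-=\min(U,0)$. A *utility function* is a nondecreasing concave function $f:\mathbb R\to\mathbb R$. Thus $X\succ_2Y$ means that $Ef(X)\ge Ef(Y)$ for all utility functions, with strict inequality for at least one.¹

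Fix a convex set $\mathcal V$ of r.v.s and $Y\in\mathcal V$. Let $Z$ be the set of values of $Y$, and let $Z^*\subseteq Z$ be the set of *tied* values, those taken in at least two scenarios. The test is built from the quantities

$$
\begin{aligned}
S_z(U)&=E[U;\,Y\le z], && z\in Z,\\
R_z(U)&=E[U;\,Y<z]+E[U^-;\,Y=z], && z\in Z^*.
\end{aligned}\tag{1}
$$

**Proposition 1** *If $Y+U\succ_2Y$, then the quantities (1) are nonnegative and not all zero.*

*Proof* Checking the cases $Y<z$, $Y=z$ and $Y>z$ shows that

$$
\min(Y+U,z)-\min(Y,z)\;\le\;U\mathbf 1_{\{Y<z\}}+U^-\mathbf 1_{\{Y=z\}}\;\le\;U\mathbf 1_{\{Y\le z\}}.\tag{2}
$$

Since $\min(\cdot,z)$ is a utility function, the left side has nonnegative expectation. Hence the quantities (1) are nonnegative.

Suppose that they all vanish. The equations $S_z(U)=0$ give $E[U;Y<z]=E[U;Y=z]=0$ for all $z\in Z$. For untied $z$, this says that $U=0$ on $\{Y=z\}$. For tied $z$, the equation $R_z(U)=0$ gives $U\ge0$ on $\{Y=z\}$, so again $U=0$ there. Thus $U=0$, contradicting $Y+U\succ_2Y$. □

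The converse holds after the step $U$ is shortened. For consecutive values $z<z'$ of $Y$, put $d_z=\max_{\{Y=z\}}U-\min_{\{Y=z'\}}U$, and let

$$
\varepsilon(U)=\min\Big(\{1\}\cup\Big\{\frac{z'-z}{d_z}\;:\;d_z>0\Big\}\Big)>0.\tag{3}
$$

**Proposition 2** *If $U\ne0$ and the quantities (1) are nonnegative, then $Y+\varepsilon U\succ_2Y$ for every $\varepsilon\in(0,\varepsilon(U)]$.*

*Proof* Put $X=Y+\varepsilon U$. For consecutive values $z<z'$, the inequality $\varepsilon d_z\le z'-z$ says that $\max_{\{Y=z\}}X\le\min_{\{Y=z'\}}X$. Therefore

$$
Y(\omega)<Y(\omega')\quad\Longrightarrow\quad X(\omega)\le X(\omega').\tag{4}
$$

Let $f$ be a utility function and $f'$ its right derivative, which is nonnegative and nonincreasing. Consider a nonempty event of the form $A=\{f'(X)>c\}$, and let $z$ be the largest value of $Y$ on $A$, attained at $\omega'\in A$. By (4), $Y(\omega)<z$ implies $f'(X(\omega))\ge f'(X(\omega'))>c$. Hence

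$$
\{Y<z\}\subseteq A\subseteq\{Y\le z\}.\tag{5}
$$

If $z$ is tied, then $E[U;A]\ge R_z(U)\ge 0$, because $U\mathbf 1_A\ge U^-$. Otherwise $A=\{Y\le z\}$ and $E[U;A]=S_z(U)\ge0$.

Now the tangent inequality $f(Y)\le f(X)+f'(X)(Y-X)$ and the identity $f'(X)=\int_0^\infty\mathbf 1_{\{f'(X)>c\}}\,dc$ give

$$
Ef(X)-Ef(Y)\;\ge\;\varepsilon E[f'(X)U]\;=\;\varepsilon\int_0^\infty E[U;\,f'(X)>c]\,dc\;\ge\;0.\tag{6}
$$

Since $U\ne0$, the first inequality is strict for the strictly concave utility function $f(x)=-e^{-x}$. □

The two propositions lead to the program

$$
\begin{aligned}
\max_{U\in\mathcal V-Y}\quad&\sum_{z\in Z}S_z(U)+\sum_{z\in Z^*}R_z(U),\\
\text{s.t.}\quad&S_z(U)\ge0,\ \ z\in Z,\qquad R_z(U)\ge0,\ \ z\in Z^*,
\end{aligned}\tag{7}
$$

whose optimal value is understood as a supremum. For $n$ assets with returns $r_1,\dots,r_n$, one takes

$$
\mathcal V=\Big\{\sum_{j=1}^nx_jr_j\;\Big|\;\sum_{j=1}^nx_j=1,\ \ x_j\ge0,\ \ j=1,\dots,n\Big\},\tag{8}
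$$

omitting the bounds $x_j\ge0$ if short sales are allowed.

**Theorem 1** (Grechuk [3]) *Let $\mathcal V$ be a convex set of r.v.s on the $T$-scenario space $\Omega$, and let $Y\in\mathcal V$.*

(a) *$Y$ is SSD-dominated if and only if the optimal value of (7) is positive.*

(b) *Let $U$ be a nonzero feasible point of (7), for instance one with positive objective value. Then $Y+\varepsilon U$ is a dominating portfolio for every $\varepsilon\in(0,\varepsilon(U)]$.*

(c) *For the set (8), program (7) can be written as a linear program with at most $T+n$ variables and $2T+1$ constraints, apart from bounds on variables.*

*Proof* Part (b) is Proposition 2, since $Y+\varepsilon U\in\mathcal V$ by convexity. It gives the "if" direction of (a), and Proposition 1 gives the "only if" direction.

For (c), substitute $U=\sum_jx_jr_j-Y$. In each of the $\tau\le T$ scenarios $\omega$ with a tied value, replace $U^-(\omega)$ by a variable $v_\omega\le0$ subject to $v_\omega\le U(\omega)$. The largest admissible choice is $v_\omega=U^-(\omega)$, and each $R_z$ is nondecreasing in $v_\omega$. So the feasible $U$ and the optimal value are unchanged.

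There are $n+\tau$ variables. The constraints are the budget equation, the $\tau$ inequalities $v_\omega\le U(\omega)$, and the $|Z|+|Z^*|$ inequalities of (7). Finally, $|Z|+|Z^*|\le T$, because each tied value occupies at least two scenarios. □

Only the notation differs from [3]. The sums indexed there by $t\in I$ are the $S_z$, and the sets $J_k$ and $I_k$ are $\{Y<z\}$ and $\{Y=z\}$ for the $k$th tied value. Thus (7) is program (6) of [3], and its linearization is program (8)–(9) there. The step size in [3] is computed from adjacent scenarios with different values of $Y$, after sorting by $Y$ and then by $U$. Such a pair consists of a maximizer of $U$ on $\{Y=z\}$ and a minimizer on $\{Y=z'\}$, so that step size equals (3).

*Remark 1* For tied $z$ we have $R_z\le S_z$, also after linearization, so the constraint $S_z\ge0$ may be dropped. As $|Z|=T-\tau+|Z^*|$, this leaves $T+|Z^*|+1\le\lfloor 3T/2\rfloor+1$ constraints.

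*Example 1* Take three equally likely scenarios and two assets with percentage returns $r_1=(a,-1,6)$, $a\ge0$, and $r_2=Y=(0,2,2)$. Without short sales, $U=x_1(a,-3,4)$ with $0\le x_1\le1$, and

$$
S_0=\frac{a}{3}\,x_1,\qquad S_2=\frac{a+1}{3}\,x_1,\qquad R_2=\frac{a-3}{3}\,x_1 .
$$

So $Y$ is dominated exactly when $a\ge3$, and the constraint for the tied value decides the matter. For $a=3$ the optimum is at $x_1=1$, where $d_0=6$ and $\varepsilon(U)=1/3$. This gives the dominating portfolio $(1,1,10/3)$, with weights $(1/3,2/3)$. The full step would fail, since the worst return of $r_1$ is below that of $Y$.

Table 1 shows what replaces each part of the original argument.

**Table 1** Comparison of the two proofs

| Part | Proof in [3] | Present proof |
|---|---|---|
| Description of SSD | Quantile characterization, quoted from [2] | The definition |
| Necessity | Reordered partial sums compared with quantile integrals | Pointwise inequality (2) |
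| Sufficiency | Quantile integrals compared at breakpoints, then interpolated | Tangent inequality (6) |
| Ties | A permutation depending on $U$, removed by a separate equivalence | Inclusions (5) |

## 3 Conclusions and future research

We have derived Grechuk's test directly from the definition of SSD, for every convex set of returns on a finite probability space, with unequal probabilities and ties allowed. The proof also explains the constraints: $R_z(U)$ is the least value of $E[U;A]$ over the events $A$ satisfying (5), and only such events enter the integral in (6).

As in [3], the dominating portfolio is not guaranteed to be efficient. The two questions raised there, whether a program of linear size can return an efficient dominating portfolio and whether the test extends to higher orders of dominance, are not settled here. For the second, the obstacle noted in [3] is the lack of a convenient quantile characterization. An argument that avoids quantiles may therefore be a useful starting point.

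---

¹ Nothing changes if utility functions are required to be strictly increasing or strictly concave. In Proposition 1, the inequality for $\min(x,z)$ then follows from the one for $\min(x,z)-\delta e^{-x}$ as $\delta\downarrow0$.
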